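# Local Convergence Theory for the Structured BFGS Method with NL2SOL Sizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis, Martínez and Tapia proved that the structured BFGS method is locally q-superlinearly convergent, with the least-squares code NL2SOL as their main application. Their theorem leaves out the sizing factor that NL2SOL applies before each update. We extend the theorem to sized updates, keeping its standard assumptions, unit steps and accurate initial data. Let $S_*$ be the part of the Hessian at the solution that is being approximated. With a simple guard on when to size, convergence is q-superlinear for every $S_*$, and the error ratios are summable. No guard is needed if $S_*$ is positive definite, negative definite or zero. If $S_*=0$, the unguarded NL2SOL factor gives $(n+1)$-step q-quadratic convergence, which the unsized method need not have. The condition on $S_*$ is sharp. For every other symmetric matrix we construct a full-rank least-squares problem on which the unguarded method fails to be q-superlinear from arbitrarily accurate initial data. When $S_*$ is indefinite, these runs converge only linearly.

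**Key words.** structured secant method, BFGS, sizing, nonlinear least squares, superlinear convergence, bounded deterioration.

## 1. Introduction

Consider the problem

$$\text{minimize } f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $\nabla^2f(x)=S(x)+C(x)$ and only the symmetric matrix $C(x)$ is computed. A structured secant method keeps a symmetric approximation $A$ to $S(x)$ and takes the step

$$B=A+C(x),\qquad Bs=-\nabla f(x),\qquad x_+=x+s. \tag{2}$$

It then forms an approximation $y^\#$ to $S(x_+)s$. A *sized* method multiplies $A$ by a factor $\tau\in[0,1]$ before updating it:

$$A_+=\tau A+\frac{gv^T+vg^T}{v^Ts}-\frac{g^Ts}{(v^Ts)^2}\,vv^T,\qquad g=y^\#-\tau As. \tag{3}$$

Thus $A_+s=y^\#$. The *sized structured BFGS method* uses the scale

$$v=y^s+\Big(\frac{s^Ty^s}{s^TB^ss}\Big)^{1/2}B^ss,\qquad y^s=y^\#+C(\bar x)s,\qquad B^s=\tau A+C(\bar x), \tag{4}$$

where $\bar x\in[x,x_+]$. For the usual choice $\bar x=x_+$, the matrix $B_+=A_++C(x_+)$ is

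$$B_+=B^s-\frac{B^sss^TB^s}{s^TB^ss}+\frac{y^s(y^s)^T}{s^Ty^s}. \tag{5}$$

We write $S_*=S(x_*)$ and use the following standard assumptions.

**A1.** The point $x_*$ is a local minimizer of $f$.

**A2.** Near $x_*$ we have $f\in C^2$, and both $\nabla^2f(x)-\nabla^2f(x_*)$ and $C(x)-C(x_*)$ are $O(\|x-x_*\|)$.

**A3.** The matrix $\nabla^2f(x_*)$ is positive definite.

**A4.** For $x,x_+$ near $x_*$ we have $\|y^\#-S_*s\|\le K_0\max\{\|x-x_*\|,\|x_+-x_*\|\}\,\|s\|$.

A method is *locally q-superlinearly convergent* if, for all $(x_0,A_0)$ near $(x_*,S_*)$, it is well defined and

$$q_k:=\|x_{k+1}-x_*\|/\|x_k-x_*\|\to0 .$$

If an iterate equals $x_*$, the method stops, and later errors and ratios are taken to be zero.

The existing theory of (2)–(3) concerns $\tau=1$. Dennis and Walker [Ref. 1] treated the PSB and DFP scales. Dennis, Martínez and Tapia [Ref. 2, Theorem 3.2] proved local q-superlinear convergence for the BFGS scale under A1–A4. Engels and Martínez [Ref. 3] extended this to the convex class. For unstructured, unsized methods, explicit bounds of the form $(K/k)^{k/2}$ were later obtained by Rodomanov and Nesterov [Ref. 4] and by Jin and Mokhtari [Ref. 5].

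The motivating application in Ref. 2 is the NL2SOL algorithm of Dennis, Gay and Welsch [Ref. 6]. That algorithm uses the sizing factor

$$\tau^D=\min\Big\{1,\ \frac{|s^Ty^\#|}{|s^TAs|}\Big\}, \tag{6}$$

where we set $\tau^D=1$ if $s^TAs=0$. Its purpose is to let $A$ shrink quickly on problems with small residuals.

This factor cannot be absorbed into the usual error terms. The quantity $1-\tau^D$ is governed by the error in $A$, not by $\|x-x_*\|$. Moreover, sizing changes $A$ in every direction, while the secant correction has rank two.

Several related results are known.

* For unstructured methods, Nocedal and Yuan [Ref. 7] showed that the Oren–Luenberger factor, on which (6) is modeled, can prevent superlinear convergence with unit steps.
* Al-Baali [Ref. 8] proved superlinear convergence of self-scaling methods under additional restrictions on the factors.
* For least squares, Huschens [Ref. 9] designed a different method, which scales $A$ by the residual norm. It is q-superlinear in general and q-quadratic when the residual vanishes; see also Ref. 10.

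To our knowledge, no local convergence theory has been given for the structured method with the factor (6). We give one here, based on the following notion.

**Definition.** Let $\mu>0$. A step is *$\mu$-guarded* if either $\tau=1$, or

$$\tau^D\le\tau<1,\qquad A\text{ is positive or negative semidefinite},\qquad |s^TAs|\ge\mu\|A\|\,\|s\|^2. \tag{7}$$

Under A1–A4, and for $(x_0,A_0)$ near $(x_*,S_*)$, we prove the following.

* For every $S_*$, guarded steps give $\sum q_k<\infty$ (Theorem 3.1). The case $\tau\equiv1$ contains the main theorem of Ref. 2.
* If $S_*$ is definite, of either sign, or zero, the same holds for the unguarded factor (6) (Corollary 3.2).
* If $S_*=0$, the unguarded factor gives $\|x_{k+n+1}-x_*\|\le K\|x_k-x_*\|^2$ (Theorem 3.3).
* For no other $S_*$ does the unguarded factor guarantee q-superlinear convergence, even among full-rank least-squares problems (Theorem 4.6).

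Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. Section 2 proves a bounded deterioration inequality for the sized update. Section 3 derives the convergence theorems from it. Section 4 treats least squares and contains the counterexamples.

## 2. Bounded Deterioration for the Sized Update

We follow the bounded deterioration strategy of Broyden, Dennis and Moré [Ref. 11], with a trace as the measure of error, as in Refs. 4 and 12. The new point is to weight the two signs of the error differently. If $S_*$ is positive definite, then, up to small terms, sizing is triggered only by overestimation of $S_*$ and creates only underestimation. A large weight on overestimation therefore pays for it.

The iteration (2)–(4) and the factor (6) are invariant under linear changes of variables. Such a change affects (7) only through the value of $\mu$. In the proofs of Sections 2 and 3 we therefore assume that

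$$\nabla^2f(x_*)=I .$$

Assumptions A1–A4 hold throughout this section. We write

$$e=x-x_*,\qquad \varepsilon=\|e\|>0,\qquad E=A-S_*,\qquad \tilde E=\tau A-S_*,$$

and $u=s/\|s\|$, $\Pi=I-uu^T$. Constants implied by $O(\cdot)$ depend only on the problem, on $n$ and on $\mu$.

**PROPOSITION 2.1.** *If $\varepsilon$ and $\|E\|$ are small enough, then (2) is well defined and*

$$e_+=-Es+O(\varepsilon^2),\qquad \|e_+\|\le\varepsilon/4 . \tag{8}$$

*If $\|\tilde E\|$ is also small enough, then (3)–(4) are well defined, and $v$ is a positive multiple of*

$$u+\theta\tilde Eu+O(\varepsilon)\qquad\text{for some }\theta\in[0,1]. \tag{9}$$

*Moreover, with $P=I-uv^T/(v^Tu)$,*

$$E_+=P^T\tilde EP+O(\varepsilon)=\Pi\tilde E\Pi+O(\|\tilde Eu\|^2+\varepsilon). \tag{10}$$

*Proof.* We have $B=I+E+O(\varepsilon)$ and $\nabla f(x)=e+O(\varepsilon^2)$. Hence $s=O(\varepsilon)$ and $s+Es=-e+O(\varepsilon^2)$, which gives (8). In particular, $3\varepsilon/4\le\|s\|\le5\varepsilon/4$.

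By A2 and A4,

$$y^s=s+O(\varepsilon^2),\qquad B^ss=s+\tilde Es+O(\varepsilon^2).$$

So $s^Ty^s$ and $s^TB^ss$ are positive. If $\zeta$ denotes the square root in (4), then (9) holds with $\theta=\zeta/(1+\zeta)$.

In (3) we have $g=-\tilde Es+O(\varepsilon^2)$. The correction is linear in $g$, and substituting $-\tilde Es$ for $g$ gives $E_+=P^T\tilde EP$ exactly. This proves the first equality in (10).

By (9), $P=\Pi+u\omega^T$ with $\|\omega\|=O(\|\tilde Eu\|+\varepsilon)$. The second equality now follows from

$$P^T\tilde EP=\Pi\tilde E\Pi+\omega(\Pi\tilde Eu)^T+(\Pi\tilde Eu)\omega^T+(u^T\tilde Eu)\,\omega\omega^T.\qquad∎$$

Fix a sign $\nu\in\{1,-1\}$ such that $\nu\|S_*\|$ is an eigenvalue of $S_*$. The next result says that guarded sizing moves $\nu E$ downward, by an amount controlled by the upward error along the step.

**PROPOSITION 2.2.** *Suppose that $S_*\ne0$, that $\varepsilon$ and $\|E\|$ are small enough, and that the step is $\mu$-guarded. Then $\nu\tilde E=\nu E-Z$, where*

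$$Z\succeq0,\qquad \mu\|Z\|\le\max\{0,\ \nu u^TEu+K_0\varepsilon\}. \tag{11}$$

*Proof.* We have $Z=\nu(1-\tau)A$, so we may assume that $\tau<1$. If $\|E\|<\|S_*\|$, then $\nu A$ has a positive eigenvalue. Since $A$ is semidefinite, it follows that $\nu A\succeq0$. By (6), (7) and A4,

$$\mu\|Z\|\le(1-\tau^D)|u^TAu|=|u^TAu|-\frac{|u^Ty^\#|}{\|s\|}\le\nu u^TAu-\frac{\nu u^Ty^\#}{\|s\|}\le\nu u^TEu+K_0\varepsilon.\qquad∎$$

We also need a standard form of the Cauchy–Schwarz inequality.

**LEMMA 2.3.** *If $-N\preceq E\preceq N$, then $|z^TEw|^2\le(z^TNz)(w^TNw)$ for all $z,w$. In particular, $\|Ew\|^2\le\|N\|\,w^TNw$.*

*Proof.* We have

$$4z^TEw=(z+w)^TE(z+w)-(z-w)^TE(z-w)\le2z^TNz+2w^TNw.$$

Replace $(z,w)$ by $(\pm\lambda z,w/\lambda)$ and take the infimum over $\lambda>0$. ∎

Call $(X,Y)$ a *bracket* for $E$ if

$$X\succeq0,\qquad Y\succeq0,\qquad -Y\preceq\nu E\preceq X .$$

For a bracket we put

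$$N=X+Y,\qquad \Phi=(1+n/\mu)\operatorname{tr}X+\operatorname{tr}Y .$$

Then $-N\preceq E\preceq N$ and $\|E\|\le\|N\|\le\Phi$.

**THEOREM 2.4.** *Suppose that either the step is $\mu$-guarded, or $S_*=0$ and $\tau\in[0,1]$. There are $\delta_1,K_1>0$ with the following property. If $\varepsilon\le\delta_1$ and $E$ has a bracket with $\Phi\le\delta_1$, then all conclusions of Proposition 2.1 hold, and $E_+$ has a bracket with*

$$\Phi_+\le\Phi-\tfrac12u^TNu+K_1\varepsilon,\qquad N_+\succeq\Pi N\Pi . \tag{12}$$

*Proof.* If $S_*\ne0$, take $Z$ from Proposition 2.2. If $S_*=0$, then $\tilde E=\tau E$, and we take $Z=0$. In both cases

$$-Y-Z\preceq\nu\tilde E\preceq X,\qquad \mu\|Z\|\le u^TXu+K_0\varepsilon,\qquad \|\tilde Eu\|\le\|Eu\|+\|Z\|. \tag{13}$$

Hence $\|\tilde E\|=O(\Phi+\varepsilon)$, and Proposition 2.1 applies when $\delta_1$ is small.

Let $d=u^TNu$, so that $d\le\Phi$. Lemma 2.3 gives $\|Eu\|^2\le\Phi d$, and (13) gives $\|Z\|^2=O(\Phi d+\varepsilon)$. By (10), the matrix $F=E_+-\Pi\tilde E\Pi$ satisfies $\|F\|=O(\Phi d+\varepsilon)$. Define

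$$X_+=\Pi X\Pi+\|F\|I,\qquad Y_+=\Pi(Y+Z)\Pi+\|F\|I .$$

By (13) this is a bracket for $E_+$, and clearly $N_+\succeq\Pi N\Pi$.

We have $\operatorname{tr}(\Pi X\Pi)=\operatorname{tr}X-u^TXu$, and likewise for $Y$. Also $\operatorname{tr}(\Pi Z\Pi)\le(n/\mu)(u^TXu+K_0\varepsilon)$. Therefore

$$\begin{aligned}\Phi_+&\le\Phi-(1+n/\mu)u^TXu-u^TYu+(n/\mu)u^TXu+O(\Phi d+\varepsilon)\\&=\Phi-d+O(\Phi d+\varepsilon).\end{aligned}$$

For small $\delta_1$, the term $O(\Phi d)$ is at most $d/2$. ∎

## 3. Local Convergence Theory

The first inequality in (12) gives superlinear convergence. The second links consecutive steps and makes the error ratios summable. Put

$$\delta_0=\|x_0-x_*\|+\|A_0-S_*\| .$$

**THEOREM 3.1.** *Suppose that A1–A4 hold, and that either*

*(a) every step is $\mu$-guarded, for a fixed $\mu>0$; or*

*(b) $S_*=0$ and $\tau_k\in[0,1]$ for all $k$.*

*There are $\delta,K>0$ such that, if $A_0$ is symmetric and $\delta_0<\delta$, then the sized structured BFGS method is well defined, $\|A_k-S_*\|\le K\delta_0$ for all $k$, and*

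$$\sum_{k\ge0}q_k\le K\delta_0. \tag{14}$$

*In particular, convergence is q-superlinear, and*

$$\|x_k-x_*\|\le(K\delta_0/k)^k\,\|x_0-x_*\|\qquad(k\ge1). \tag{15}$$

*If $S_*\neq0$, then also $\sum_k(1-\tau_k)\le K\delta_0$.*

*Proof.* In case (b), take $\mu=1$ in the definition of $\Phi$. Start with $X_0=Y_0=\|E_0\|I$, so that $\Phi_0=O(\delta_0)$. Choose $\delta$ so that $\varepsilon_0\le\delta_1$ and $\Phi_0+2K_1\varepsilon_0\le\delta_1$.

Let $d_k=u_k^TN_ku_k$. Induction with Theorem 2.4 shows that the method is well defined, and that

$$\varepsilon_k\le4^{-k}\varepsilon_0,\qquad \Phi_k+\tfrac12\sum_{j<k}d_j\le\Phi_0+K_1\sum_{j<k}\varepsilon_j\le\Phi_0+2K_1\varepsilon_0. \tag{16}$$

Thus $\|E_k\|=O(\delta_0)$ and $\sum d_k=O(\delta_0)$.

Suppose that $x_{k+1}\ne x_*$. By (8), $\|s_{k+1}+e_{k+1}\|\le\varepsilon_{k+1}/4$, so $|u_{k+1}^Te_{k+1}|\ge\varepsilon_{k+1}/2$. Applying (8) at step $k$ gives

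$$q_k=O(|u_{k+1}^TE_ku_k|+\varepsilon_k).$$

Write $u_{k+1}=(u_k^Tu_{k+1})u_k+z$, where $z=\Pi_ku_{k+1}$. The second inequality in (12) gives $z^TN_kz\le d_{k+1}$. By Lemma 2.3,

$$|u_{k+1}^TE_ku_k|\le d_k+(d_kd_{k+1})^{1/2}.$$

Hence $q_k=O(d_k+d_{k+1}+\varepsilon_k)$, and (14) follows from (16). Returning to the original variables changes each $q_k$ by at most a fixed factor. The arithmetic–geometric mean inequality then gives (15).

Finally, if $S_*\ne0$, then $\|A_k\|\ge\|S_*\|/2$ for small $\delta$. So (13) gives $1-\tau_k=O(d_k+\varepsilon_k)$. ∎

**COROLLARY 3.2.** *Suppose that A1–A4 hold and that $S_*$ is positive definite, negative definite or zero. Then the conclusions of Theorem 3.1 hold for every choice $\tau_k\in[\tau_k^D,1]$, with no guard.*

*Proof.* The case $S_*=0$ is (b). Otherwise, let $\lambda$ be the least absolute value of an eigenvalue of $S_*$, and put $\mu=\lambda/(3\|S_*\|)$.

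If $\|E_k\|\le\lambda/2$, then $A_k$ is definite and $|u_k^TA_ku_k|\ge\lambda/2\ge\mu\|A_k\|$. So step $k$ is $\mu$-guarded. For small $\delta$, the induction (16) gives $\|E_k\|\le\lambda/2$ before the guard at step $k$ is needed. ∎

Taking $C=0$ and $y^\#=\nabla f(x_+)-\nabla f(x)$ covers the ordinary BFGS method with the Oren–Luenberger factor truncated at one. Summability of $1-\tau_k$ is then a conclusion rather than a hypothesis.

When $S_*=0$, sizing improves the order of convergence. At each step, either $\tau$ is small and $A$ shrinks, or $s^TAs$ is small and the unit step is nearly an exact line search. In the second case the steps become nearly conjugate, as in the analysis of exact line searches in Ref. 13. The following proof handles both cases at once.

**THEOREM 3.3.** *Suppose that A1–A4 hold, that $S_*=0$, and that $0\le\tau_k\le\tau_k^D$ for all $k$. There are $\delta,K>0$ such that $\delta_0<\delta$ implies*

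$$\|x_{k+n+1}-x_*\|\le K\|x_k-x_*\|^2\qquad\text{for all }k\ge0. \tag{17}$$

*Proof.* By Theorem 3.1(b), Proposition 2.1 applies at every step, with $E_j=A_j$ and with uniform constants. We may therefore renumber the iterates so that $k=0$. Put

$$\varepsilon=\varepsilon_0,\qquad Q=q_0q_1\cdots q_n .$$

We must show that $Q=O(\varepsilon)$, so assume that $Q\ge\varepsilon>0$. Then $\varepsilon\le q_j\le1$ for $0\le j\le n$. By (8),

$$e_{j+1}/\|s_j\|=-A_ju_j+O(\varepsilon),\qquad\text{and hence}\qquad\|A_ju_j\|=O(q_j). \tag{18}$$

Fix $i<n$, and let $a=|u_i^TA_iu_i|$. By (6) and A4, $\tau_ia=O(\varepsilon)$. By (10), $\|A_{i+1}\|=O(\tau_i+\varepsilon)$, and so $q_{i+1}=O(\tau_i+\varepsilon)$. Consequently

$$q_{i+1}a=O(\varepsilon). \tag{19}$$

For $i<j\le n$, define

$$b_j=\|A_ju_i\|,\qquad c_j=|u_i^Te_j|/\varepsilon_j,\qquad m_j=b_j+q_jc_j+\varepsilon .$$

The secant equation and A4 give $b_{i+1}=O(\varepsilon)$. Equation (18) gives $c_{i+1}=O((a+\varepsilon)/q_i)$. With (19), these yield

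$$m_{i+1}=O(\varepsilon/q_i). \tag{20}$$

Next take the inner product of (18) with $u_i$, and use the symmetry of $A_j$. Since $s_j=e_{j+1}-e_j$, we obtain

$$|u_i^Tu_j|=O(c_j+b_j+\varepsilon),\qquad c_{j+1}=O\big((b_j+\varepsilon)/q_j\big), \tag{21}$$

the second estimate for $j<n$. By (10),

$$A_{j+1}u_i=\tau_jP_j^T\Big(A_ju_i-\frac{v_j^Tu_i}{v_j^Tu_j}A_ju_j\Big)+O(\varepsilon).$$

By (9) and (21), the quotient here is $O(c_j+b_j+\varepsilon)$. Since $\|A_ju_j\|=O(q_j)$, it follows that $b_{j+1}=O(m_j)$. Together with (21), this gives $m_{j+1}=O(m_j/q_j)$.

Starting from (20), we find that for $0\le i<j\le n$,

$$|u_i^Tu_j|=O(m_j/q_j)=O\big(\varepsilon/(q_i\cdots q_j)\big)=O(\varepsilon/Q).$$

The $n+1$ unit vectors $u_0,\dots,u_n$ lie in $\mathbb R^n$, so their Gram matrix is singular. It is therefore not strictly diagonally dominant, and $|u_i^Tu_j|\ge1/n$ for some $i<j$. Hence $Q=O(\varepsilon)$. ∎

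**Remark 3.4.** In the uniform bound (17), $n+1$ cannot be replaced by $n$. Take $f=\frac12\|x\|^2$, $C=I$, $y^\#=0$ and $\tau=\tau^D$. Let $\mathbf i_1,\dots,\mathbf i_n$ be the coordinate vectors, let $\beta>0$ be small, and put

$$\ell_j=\sum_{l\ge j}\beta^{l-j}\mathbf i_l,\qquad B_0=\sum_j\ell_j\ell_j^T+\beta\,\mathbf i_n\mathbf i_n^T,\qquad x_0=\lambda\ell_1 .$$

For $j<n$, induction gives $x_{j-1}=\lambda\beta^{j-1}\ell_j$ and $B_{j-1}\mathbf i_j=\ell_j$. Indeed, the step is then parallel to $\mathbf i_j$ and has $s^TAs=0$. So $\tau=1$, and (5) replaces $\ell_j\ell_j^T$ by $\mathbf i_j\mathbf i_j^T$. The last step gives $x_n=\lambda\beta^n(1+\beta)^{-1}\mathbf i_n$. Thus $\|x_n\|/\|x_0\|^2\to\infty$ as $\lambda\to0$.

**Remark 3.5.** The proofs of Theorem 3.1, Corollary 3.2 and Theorem 3.3 use the scale only through (9). These results therefore also hold for the DFP scales $v=y^s$ and $v=\nabla f(x_+)-\nabla f(x)$. The latter is the scale in Ref. 6.

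## 4. Application to Nonlinear Least Squares

Let $R=(r_1,\dots,r_m)^T$ have Jacobian $J$, and let $f=\frac12\|R\|^2$. Then

$$C(x)=J(x)^TJ(x),\qquad S(x)=\sum_ir_i(x)\nabla^2r_i(x).$$

By the *unguarded method* we mean (2)–(4) with $\bar x=x_+$, with $\tau=\tau^D$, and with the choice of Ref. 6,

$$y^\#=[J(x_+)-J(x)]^TR(x_+).$$

Call the problem *regular* at $x_*$ if $R$ has Lipschitz continuous second derivatives near $x_*$, $\nabla f(x_*)=0$, and $\nabla^2f(x_*)$ is positive definite. Then A1–A3 hold. Assumption A4 follows by expanding

$$y^\#=\sum_ir_i(x_+)[\nabla r_i(x_+)-\nabla r_i(x)].$$

So Section 3 applies to every regular problem. We now show that the condition on $S_*$ in Corollary 3.2 cannot be relaxed.

We first prescribe the iterates and then fit a function to them, a device familiar from counterexamples such as Ref. 14. Let $S$ be a symmetric $2\times2$ matrix for which $M=I-S$ is positive definite. Put

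$$r(x)=1+\tfrac12x^TSx,\qquad \hat C(x)=M+Sxx^TS,\qquad \hat y^\#=r(x_+)Ss. \tag{22}$$

Given points $x_1,x_2,\dots$ and a matrix $A_1$, the *formal run* along these points is defined as follows. Set $s_k=x_{k+1}-x_k$. Apply (3), (4) and (6), with $\bar x=x_{k+1}$ and with $\hat C,\hat y^\#$ in place of $C,y^\#$. Set $B_k=A_k+\hat C(x_k)$.

**LEMMA 4.1.** *Suppose that $0\ne x_k\to0$, and that $\|x_j-x_k\|\ge c_0\|x_k\|$ for some $c_0>0$ and all $j\ne k$. Suppose that the formal run is well defined, that each $B_k$ is nonsingular, and that*

$$B_ks_k+x_k=O(\|x_k\|^3). \tag{23}$$

*Then it is a run of the unguarded method for a residual*

$$R(x)=\big(M^{1/2}x+p(x),\ r(x)\big)\in\mathbb R^3 .$$

*This problem is regular at $0$, its second-order term there is $S$, and $J(0)$ has full rank. For any sufficiently small $c>0$, we may take $p$ to be supported in the balls $\|x-x_k\|\le c\|x_k\|$ together with the origin.*

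*Proof.* Define $p_k$ by

$$Mx_k+M^{1/2}p_k+r(x_k)Sx_k=-B_ks_k .$$

By (23), $p_k=O(\|x_k\|^3)$. Let $\chi$ be smooth, equal to one near $0$, and supported in the unit ball. For $c<\frac12\min\{c_0,1\}$, put

$$p(x)=\sum_kp_k\,\chi\Big(\frac{x-x_k}{c\|x_k\|}\Big).$$

The supports of the terms are disjoint and locally finite away from $0$. The derivatives of $p$ of order $i\le3$ are $O(\|x\|^{3-i})$. Hence $p$ has Lipschitz second derivatives, and it vanishes at $0$ together with its first two derivatives. So $\nabla f(0)=0$, $C(0)=M$, $S(0)=S$ and $\nabla^2f(0)=I$.

Since $p$ is constant near each $x_k$, the quantities $C$ and $y^\#$ agree with (22) along the run. Finally, $\nabla f(x_k)=-B_ks_k$ by the choice of $p_k$. ∎

The next lemma describes unit-step BFGS on a quadratic in two variables, a setting studied by Powell [Ref. 15]. Given $t_0,t_1>0$ with $t_0t_1<1$, define

$$t_{k+1}=\frac{t_k+t_{k-1}}{1+t_k^2},\qquad \eta_k=1-t_{k-1}t_k,\qquad \varphi_k=\arctan t_k .$$

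Direct calculation gives

$$\eta_{k+1}=\eta_k\cos^2\varphi_k\in(0,1),\qquad t_{k+1}-t_{k-1}=t_k\eta_{k+1}>0. \tag{24}$$

In particular, $\varphi_k+\varphi_{k+1}<\pi/2$. Let $\alpha_{-1}=-\varphi_0$ and $\alpha_k=\alpha_{k-1}+\varphi_k$, so that $\alpha_0=0$. Put

$$u_k=(\cos\alpha_k,\sin\alpha_k)^T,\qquad w_k=(-\sin\alpha_k,\cos\alpha_k)^T .$$

**LEMMA 4.2.** *(a) Apply the ordinary BFGS method to $\frac12\|x\|^2$, starting from $x_1=\rho_1w_{-1}$, where $\rho_1>0$, and $B_1^{-1}=I-\eta_1w_0w_0^T$. Then $s_k$ is a nonzero multiple of $u_k$, and*

$$B_k^{-1}=I-\eta_kw_{k-1}w_{k-1}^T,\qquad x_k=\rho_kw_{k-2},\qquad \rho_{k+1}=\rho_k\eta_k\cos\varphi_{k-1}. \tag{25}$$

*(b) One can choose $t_0,t_1$ so that $t_5=t_0$ and $\alpha_5=\pi$.*

*Proof.* (a) We use induction. The formula for $x_{k+1}$ follows from $x_{k+1}=(I-B_k^{-1})x_k$. Since $\rho_{k+1}<\rho_k$, the step is nonzero. Also

$$w_k^Ts_k=\rho_k\big[\eta_k\cos\varphi_{k-1}\cos\varphi_k-\cos(\varphi_{k-1}+\varphi_k)\big]=0 .$$

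When $y^s=s$, the inverse form of (5) is

$$I-B_+^{-1}=\Pi\big(I-(B^s)^{-1}\big)\Pi. \tag{26}$$

Here $B^s=B_k$ and $\Pi=w_kw_k^T$, so (24) completes the induction.

(b) Consider the trapezoid $b_0\le t_1\le b_1$, $t_1\le t_0\le1$, where $0<b_0<b_1<1$. We check signs on its four sides.

* On the side $t_0=t_1$, (24) gives $t_5>t_1=t_0$.
* On the side $t_0=1$, (24) gives $t_4>1$ and $t_4t_5<1$. So $t_5<t_0$.
* If $b_1$ is near $1$, then on the side $t_1=b_1$ all of $t_0,\dots,t_5$ are near $1$. So $\alpha_5$ is near $5\pi/4$ and exceeds $\pi$.
* At $t_1=0$ and $t_0\in[0,1]$, the recurrence is still continuous and all $\eta_k$ are positive. There $\alpha_5=(\varphi_2+\varphi_3)+(\varphi_4+\varphi_5)<\pi$. By compactness, $\alpha_5<\pi$ on the side $t_1=b_0$ when $b_0$ is small.

The Poincaré–Miranda theorem states that two continuous functions on a square have a common zero if one has opposite signs on one pair of opposite sides and the other has opposite signs on the other pair. Apply it to $t_5-t_0$ and $\alpha_5-\pi$. ∎

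**Remark 4.3.** Part (a) shows that Theorem 3.3 needs the sizing. For $R(x)=x$ we have $S_*=0$, and the unsized method is ordinary BFGS. By (24), $t_k\ge\min\{t_0,t_1\}$ and $t_kt_{k+1}<1$, so the $t_k$ are bounded. Hence $q_k\ge c^k$ for some $c>0$, and $\|x_k\|\ge c^{k^2}\|x_1\|$. This excludes $l$-step quadratic convergence for every $l$, although $\|A_1\|=\eta_1/(1-\eta_1)$ can be arbitrarily small.

**PROPOSITION 4.4.** *There is a regular problem in two variables, with $J(x_*)$ of full rank and $S_*$ indefinite, that has the following property. Every neighborhood of $(x_*,S_*)$ contains a start from which the unguarded method converges to $x_*$ with $\liminf q_k>0$.*

*Proof.* Take $t_0,t_1$ from Lemma 4.2(b), let $D=1/(t_0t_1)$, and put

$$S=\begin{pmatrix}0&\beta\\ \beta&1-D-\beta^2\end{pmatrix},\qquad M=I-S=\begin{pmatrix}1&-\beta\\-\beta&D+\beta^2\end{pmatrix}.$$

For $\beta>0$ the matrix $S$ is indefinite, and $M$ is positive definite with determinant $D$.

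*A periodic run on a quadratic.* First consider $f=\frac12\|x\|^2$ with $C\equiv M$, $y^\#=Ss$ and $\tau=\tau^D$. Steps with $\tau=1$ are ordinary BFGS steps. For the matrices in (25), $A_k=B_k-M$ satisfies

$$u_k^TA_ku_k=u_k^TSu_k+\frac{\eta_k}{1-\eta_k}\sin^2\varphi_k .$$

The last term is positive and independent of $\beta$. For $1\le k\le4$ we have $0<\alpha_k<\pi$, so $u_k^TSu_k\to-\infty$ as $\beta\to\infty$. Fix $\beta$ so large that

$$u_k^TSu_k<u_k^TA_ku_k<0\qquad(1\le k\le4). \tag{27}$$

Then $\tau_1=\dots=\tau_4=1$.

The fifth step is parallel to the first axis, so $u_5^TSu_5=0<u_5^TA_5u_5$. Hence $\tau_5=0$ and $B^s=M$. By (26),

$$I-B_6^{-1}=(1-1/D)\,w_0w_0^T=I-B_1^{-1}.$$

Also $\alpha_4=\pi-\varphi_0=\pi+\alpha_{-1}$, so $x_6=-\lambda x_1$ with $\lambda=\rho_6/\rho_1\in(0,1)$. By homogeneity, $B_{k+5}=B_k$ and $x_{k+5}=-\lambda x_k$ for all $k$. The ratios $q_k$ are therefore positive and periodic.

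*Transfer to least squares.* The points $x_k$ lie on five distinct lines through the origin, so they satisfy the separation hypothesis of Lemma 4.1. None of these lines is the first axis, because $-\pi/2<\alpha_{-1}$ and $\alpha_2<\pi/2<\alpha_3<\pi$.

With the data (22), a step parallel to the first axis still has $s^T\hat y^\#=0$. If $s^TAs\ne0$, then $\tau=0$. The updated matrix then depends only on $x_+$; call it $A^\flat(x_+)$.

Take $\rho_1$ small, and start the formal run along the points $x_k$ with $A^\flat(x_1)$. The quantities $\hat C$ and $\hat y^\#/\|s\|$ differ from those of the quadratic by $O(\|x_k\|^2)$. Within one period, the formal matrices therefore differ from those above by $O(\|x_k\|^2)$, and the strict inequalities (27) keep $\tau=1$ for four steps. The fifth step again has $\tau=0$, so no error passes to the next period. Thus (23) holds, and Lemma 4.1 supplies $R$. We choose $c$ so small that $p$ vanishes on a double cone about the first axis.

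*Entering the run from accurate data.* Let $z=x_{5j+1}$ with $j$ large, and put

$$h=\|z\|^{1/2},\qquad s=(h,0)^T,\qquad x=z-s .$$

Then $p=0$ near $x$, so (22) is valid for the step from $x$ to $z$. With $A=S+E$, the equation $(A+C(x))s=-\nabla f(x)$ prescribes the first column of $E$, which equals $-z/h+O(h^2)$. Complete $E$ symmetrically, with $E_{22}=0$. Then

$$\|E\|=O(h),\qquad |A_{11}|=h\sin\varphi_0+O(h^2)>0 .$$

So the method started at $(x,A)$ takes $\tau=0$ and arrives at $(z,A^\flat(z))$. From there it follows the run above. As $j\to\infty$, these starts tend to $(0,S)$. ∎

**PROPOSITION 4.5.** *Let $S=\operatorname{diag}(0,\gamma)$ with $\gamma=\pm\frac12$. There is a regular problem, with $J(x_*)$ of full rank and $S_*=S$, that has the following property. Every neighborhood of $(x_*,S_*)$ contains a start from which the unguarded method converges to $x_*$ with $\limsup q_k\ge\frac13$.*

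*Proof.* Here $\hat C(x)$ is diagonal with first entry $1$, and the first component of $\hat y^\#$ is zero. Let $\eta=-\gamma/(1-\gamma)$, so that $\eta\in\{-1,\frac13\}$. For small $h>0$, consider the points

$$z_1=(0,h),\quad z_2=(h^3,\eta h),\quad z_3=(h^3,h^{21}),\quad z_4=(\xi,h^{21}),\quad z_5=(0,h^{21}),$$

where $\xi$ is chosen below. We follow the formal run from $A=0$ at $z_1$. The symbol $\asymp$ means equality up to positive factors bounded above and below independently of $h$.

*From $z_1$ to $z_2$.* We have $s=(h^3,-h/(1-\gamma))$ and $Bs+z_1=O(h^3)$. The first components of $y^s$ and $B^ss$ both equal $h^3$. So the first component of $v$ is $\asymp h^3$. Also $v^Ts\asymp|s^T\hat y^\#|\asymp h^2$. By (3), the new matrix has $|A_{11}|\asymp h^4$. The secant equation then gives $A_{12}=O(h^6)$ and $A_{22}=\gamma+O(h^2)$.

*From $z_2$ to $z_3$.* Now $B=I+O(h^2)$, so $Bs+z_2=O(h^3)$. Also $\tau=1+O(h^2)$. Both $s$ and $y^s$ are parallel to the second axis. By (5) and the secant equation, the new matrix is $\operatorname{diag}(a,\gamma r(z_3))$, where

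$$a=\tau A_{11}-(\tau A_{12})^2/B^s_{22},\qquad |a|\asymp h^4 .$$

*From $z_3$ to $z_4$.* Choose $\xi=ah^3/(1+a)$, so that $|\xi|\asymp h^7$. Then $Bs+z_3=(0,h^{21})$. We have $\hat y^\#=0$ and $s^TAs\ne0$. So $\tau=0$, and the new matrix is $0$.

*From $z_4$ to $z_5$.* We have $Bs+z_4=(0,h^{21})=O(\|z_4\|^3)$, and the matrix remains $0$.

We have returned to the initial situation with $h^{21}$ in place of $h$. Repeating the cycle gives an infinite formal run that satisfies the hypotheses of Lemma 4.1. Every cycle contains the ratio $\|z_2\|/\|z_1\|\ge\frac13$. The pairs $(x,A)$ at the points $z_3$ tend to $(0,S)$, and each of them can serve as a start. ∎

**THEOREM 4.6.** *For a symmetric $n\times n$ matrix $S_*$, the following are equivalent.*

*(i) $S_*$ is positive definite, negative definite or zero.*

*(ii) The unguarded method is locally q-superlinearly convergent for every least-squares problem that is regular at $x_*$ and has $S(x_*)=S_*$.*

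*If $S_*=0$, and in particular if $R(x_*)=0$, the local convergence in (ii) is also $(n+1)$-step q-quadratic. If (i) fails, the counterexample can be chosen with $J(x_*)$ of full rank. If $S_*$ is indefinite, it can be chosen so that runs from arbitrarily accurate starts converge with $\liminf q_k>0$.*

*Proof.* The positive statements follow from Corollary 3.2 and Theorem 3.3.

Suppose that (i) fails. Then $n\ge2$, and $S_*$ is either indefinite, or nonzero, singular and semidefinite. By Sylvester's law of inertia, a linear change of variables brings $S_*$ to the form $\operatorname{diag}(S,S')$ with $\|S'\|\le\frac12$. Here $S$ is the matrix of Proposition 4.4 in the indefinite case, and one of the matrices of Proposition 4.5 otherwise.

If $n>2$, append to the two-variable problem the residuals

$$(I-S')^{1/2}x',\qquad 1+\tfrac12x'^TS'x',\qquad x'\in\mathbb R^{n-2}.$$

The resulting problem is regular, has a full-rank Jacobian, and has the required second-order term.

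Start with $x'=0$, and with $A$ block diagonal with second block $S'$. Then $x'$ remains zero. The second block of $B$ is always $I-S'+tS'$ for some $t\in[0,1]$, and so it is positive definite. The first block follows the two-variable run. The properties $\limsup q_k>0$ and $\liminf q_k>0$ are preserved on returning to the original variables. ∎

## 5. Conclusions and Summary

We have extended the local theory of Ref. 2 to sized structured BFGS updates. Under A1–A4, the NL2SOL factor preserves local q-superlinear convergence when $S_*$ is definite. When $S_*=0$, it also raises the convergence to $(n+1)$-step q-quadratic. For every other $S_*$ there are least-squares problems on which it repeatedly discards accurate second-order information, and q-superlinear convergence is lost. The guard (7) restores local q-superlinear convergence for all $S_*$.

These results concern the unit-step iteration started near $(x_*,S_*)$. They do not cover the trust region or the model switching of the full NL2SOL code. The counterexamples use particular starting values, and we make no claim about how often such behavior occurs.
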